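# Precomputed Adaptivity for Softmax: Each Extra Bit per Weight Quarters the Shortlist

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling approximates the softmax of a product $Ax$ by estimating each logit only as accurately as its gap to the maximum requires. Its savings vanish when the inverse temperature is large or the gaps are small. We ask whether this allocation of accuracy can be stored in a short summary of $A\in\mathbb{R}^{n\times d}$ before the query is known. We show that it can, for every matrix and for worst-case queries.

For a logit resolution $\tau$ and a failure probability $\delta$, let $L=\log_2(nd/(\tau\delta))$. For any $R\ge dL^2$, a summary with $\frac12\log_2(n/R)+O(\log L)$ bits per entry yields $R$ rows that include the top one, up to ties within $\tau$. Another $O(\varepsilon^{-2}\log(1/\delta))$ rows, fetched in the same batch, give the partition function to relative error $\varepsilon$. The dependence on the gap and the temperature is doubly logarithmic, whereas that of standard quantization is logarithmic. We determine the optimal size of such a shortlist summary up to an additive $O(\log L)$ bits per entry. As a consequence, exact maximum inner product search in a tall matrix of $w$-bit integers can be done by reading $O(\log w)$ bits per entry, which is optimal among shortlist methods.

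## 1 Introduction

Given a matrix $A$ with rows $a_1,\dots,a_n$ and a query $x$, a softmax layer computes

$$p_i=\frac{e^{\beta\mu_i}}{Z_\beta},\qquad \mu_i=\langle a_i,x\rangle,\qquad Z_\beta=\sum_j e^{\beta\mu_j}.$$

Baharav et al. [1] find and estimate the largest $p_i$ by sampling entries of $A$. Their bound contains the terms $\beta^2\sigma^2n$ and $\sum_i\sigma^2/\Delta_i^2$, where $\sigma^2$ is an assumed variance proxy and $\Delta_i$ is the gap of row $i$. It gives no saving once $\beta^2\sigma^2\ge d$.

They argue that some assumption of this kind is unavoidable, using an example in which $A$ cannot be preprocessed [1, Appendix A.2.1]. In their applications, however, one matrix serves many queries. Their implementation precomputes sampling weights from it, and they identify memory traffic as the cost to reduce [1, Appendices A.3.2 and C.5]. This raises a question.

> *If $A$ may be preprocessed, how little of it must be read to evaluate the top of the softmax, at any temperature and with no statistical assumption on $A$ or $x$?*

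We answer this question for methods that read a summary of $A$ and then fetch a shortlist of rows.

**Key Observations:** Quantizing every logit to accuracy $\tau$ is wasteful, because row $i$ needs only an accuracy proportional to $\Delta_i+\tau$. The difficulty is that $\Delta_i$ depends on the query. We give each row its own ellipsoid of rounding error, which is thin in the directions where that row is competitive. The ellipsoids can be chosen so that *every* query finds nearly all rows accurate enough.

Writing down an ellipsoid would cost more than writing down its row. We therefore derive all the ellipsoids from one shared set of stored queries. These queries define a polytope that contains the rows, and a row's approximate position in the polytope nearly determines its ellipsoid. The Upper Bound Theorem for polytopes limits the number of such positions, which gives the constant $\frac12$.

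**Outline:** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents the algorithm and its guarantees. Section 5 gives the matching lower bound, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Related Work

Bandit methods for inner products and softmax [1, 2] adapt at query time, with costs polynomial in the inverse gaps. Screening with a compressed matrix and then re-ranking exactly is standard in databases [3] and in softmax layers [4]. Guo et al. [5] shape the quantization error of each row according to the queries for which it scores highly, under a distributional model. Xiao and Cao [6] study when low-bit codes preserve search decisions. We know of no earlier tight worst-case tradeoff between summary size and shortlist length.

Two lines of work give worst-case upper bounds. The first estimates every inner product to a common additive error $\tau$. Its optimal rates are well understood [7, 8, 9], and are of order $\log(1/\tau)$ bits per coordinate once $\tau\le1/d$. Recent work lets the query choose which stored bits to read when estimating one inner product [10]. Data-dependent nearest neighbor sketches [11, 12] can depend doubly logarithmically on the aspect ratio, but their bounds are at least logarithmic in the inverse approximation error.

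The second line is geometric. Shallow cuttings [13] have the exponent $\lfloor d/2\rfloor$ that also appears here, with constants that depend on $d$. In high dimension, the closest result is the container lemma of Braverman et al. [14]. It approximates all halfspaces from one side, to error $\rho$, by $(d/\rho)^{O(d)}$ sets. At $\rho=R/n$, naming one container per row costs $O(\log(dn/R))$ bits per entry. Our bound replaces both $\log(1/\tau)$ and $\log d$ by their logarithms, and has the optimal coefficient on $\log(n/R)$.

Several ingredients come from earlier work. Describing a vector through stored queries appears in [15]. Adding a hard query to a data structure until none remains is an idea of Larsen and Williams [16]. Our determinant exchange is the standard local search for optimal design [17], and our ellipsoids are sparse versions of Dikin ellipsoids. The covering lemma combines packing by Macbeath regions [18], the integration of polar volumes used in Funk geometry [19], and a volume estimate for intersections of slabs in the style of [20]. The lower bound is a geometric form of the bound for guess-and-check permutation inversion [21].

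## 3 Problem Formulation

We assume $n,d\ge2$, $\|a_i\|\le1$ and $\|x\|\le1$. Other norm bounds can be absorbed into $\beta$.

**Notation:** Let $\mu^*(x)=\max_i\langle a_i,x\rangle$ and $\Delta_i(x)=\mu^*(x)-\langle a_i,x\rangle$, so that a top row has gap zero. Write $\|y\|_H^2=y^\top Hy$. The symbol $\log$ denotes the base 2 logarithm, and $C$ denotes an absolute constant that may change between occurrences. Fix a resolution $\tau\in(0,\frac12]$, a failure probability $\delta\in(0,\frac12]$ and an integer $1\le R<n$. Set

$$L=\log\frac{nd}{\tau\delta}\ \ge\ 4 .$$

A *summary with $b$ bits per entry* is a string of $ndb$ bits computed from $A$, possibly at random. It includes all the information about $A$ that the decoder uses, so there is no free data-dependent codebook. A *shortlist scheme* computes, from the summary and $x$, a set $\Lambda$ of at most $R$ indices such that

$$\mathbb{P}\big(\text{some }i\in\Lambda\text{ has }\Delta_i(x)\le\tau\big)\ge1-\delta\qquad\text{for every }A\text{ and }x. \tag{1}$$

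If the top logit leads by more than $\tau$, the row in (1) is the exact maximizer. Let $b^*$ be the least $b$ for which a shortlist scheme exists. We charge for summary bits and fetched rows, and not for computation.

## 4 `AnchoredSoftmax` Algorithm

**Anchors.** Let $\eta=\tau/(4L)$, and let $\mathcal X$ be the finite set of points of $(\eta/\sqrt d)\mathbb Z^d$ in the unit ball. Rounding the coordinates of a query toward zero gives $\bar x\in\mathcal X$ with $\|x-\bar x\|\le\eta$. For $x\in\mathcal X$, define an offset and a *slack* function by

$$t(x)=\tau\lceil\mu^*(x)/\tau\rceil+\tau,\qquad z_x(a)=t(x)-\langle x,a\rangle .$$

Then $t(x)\le2$ and

$$\Delta_i(x)+\tau\le z_x(a_i)\le\Delta_i(x)+2\tau. \tag{2}$$

An *anchor* is a point $x\in\mathcal X$ stored together with $t(x)$. It takes $O(dL)$ bits.

**Frames.** A *frame* is a multiset $T$ of at most $2d$ anchors. Put

$$G_i(T)=I+\sum_{x\in T}\frac{xx^\top}{z_x(a_i)^2},\qquad \Phi(S)=\sum_{i=1}^n\ \max_{T\text{ a frame drawn from }S}\log\det G_i(T).$$

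We say that $T$ *covers* $x\in\mathcal X$ for row $i$ if

$$\|x\|^2_{G_i(T)^{-1}}\le3\,z_x(a_i)^2. \tag{3}$$

If (3) fails, then adding $x$ to $T$ and deleting at most one element gives a frame with at least twice the determinant (Lemma 1). We call this operation an *exchange*.

---
**Algorithm 1** `BuildSummary`

1. Choose $S\subseteq\mathcal X$ maximizing $\Phi(S)-\frac R2|S|$. **Record** its anchors.
2. For each row, **record** the index of a point $\tilde a_i$ in a net determined by these anchors, such that $|\ln z_x(\tilde a_i)-\ln z_x(a_i)|\le1/L$ for all $x\in S$.
3. Give each $x\in S$ the weight $\omega_{ix}=z_x(\tilde a_i)$. Let $T_i$ be a frame drawn from $S$ that maximizes the determinant of
$$H_i=I+\sum_{x\in T_i}xx^\top/\omega_{ix}^2 .$$
4. While some $x\in\mathcal X$ is not covered by $T_i$ for at least $R$ rows $i$, exchange it into exactly $R$ of those frames. Give it the weight $\omega_{ix}=2^{\lceil\log z_x(a_i)\rceil}$ and update $H_i$. **Record** the anchor, the affected rows, the deletions and the weights.
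5. Let $c_i$ minimize $\|c\|^2+\sum_{x\in T_i}z_x(c)^2/\omega_{ix}^2$.
6. Round each coordinate of $H_i^{1/2}(a_i-c_i)$ to an adjacent multiple of $\kappa=1/(48L^{3/2})$, independently and without bias. **Record** the result $\tilde y_i$.

---

The net and all ties are chosen by fixed rules. The decoder can therefore recover every $H_i$ and $c_i$ from the record.

---
**Algorithm 2** `AnchoredSoftmax`

**Input:** the summary, a query $x$, an inverse temperature $\beta$ and an accuracy $\varepsilon$.

1. Compute $\hat\mu_i=\langle c_i+H_i^{-1/2}\tilde y_i,\bar x\rangle$ and $r_i=\|\bar x\|_{H_i^{-1}}/(48L)+\eta$. Set $u_i=\hat\mu_i+r_i$.
2. Let $\Lambda$ index the $R$ largest values $u_i$, and let $W=\sum_{i\notin\Lambda}e^{\beta u_i}$.
3. Draw $N=\lceil18\varepsilon^{-2}\ln(2/\delta)\rceil$ independent indices $I_k\notin\Lambda$, with $\mathbb P(I_k=i)=e^{\beta u_i}/W$.
4. Fetch the rows in $\Lambda\cup\{I_1,\dots,I_N\}$ and compute their logits exactly.
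5. Return $\hat\imath=\arg\max_{i\in\Lambda}\mu_i$ and $\hat p=e^{\beta\mu_{\hat\imath}}/\hat Z$, where
$$\hat Z=\sum_{i\in\Lambda}e^{\beta\mu_i}+\frac WN\sum_{k=1}^Ne^{\beta(\mu_{I_k}-u_{I_k})}.$$

---

Our first result shows that a static summary can supply confidence intervals whose widths are proportional to the gaps.

**Proposition 1.** *For every $A$, Algorithm 1 produces a summary with*

$$b\le\frac12\log\frac nR+\frac92\log L+C\Big(1+\frac{dL^2}{R}\Big) \tag{4}$$

*bits per entry. For every query $x$:*

1. *With probability at least $1-\delta$, $|\hat\mu_i-\mu_i|\le r_i$ for all $i$.*
2. *Fewer than $R$ rows violate $2r_i\le(\Delta_i+\tau)/L$.*

These intervals are enough to evaluate the top of the softmax.

**Theorem 1.** *Fix any $A$ and $x$, any $\beta\in(0,1/\tau]$ and any $\varepsilon\in(0,1)$. The set $\Lambda$ of Algorithm 2 satisfies (1). The algorithm fetches at most $R+\lceil18\varepsilon^{-2}\ln(2/\delta)\rceil$ rows, in a single batch. With probability at least $1-2\delta$,*

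$$\Delta_{\hat\imath}\le\tau,\qquad|\hat Z-Z_\beta|\le\tfrac\varepsilon2Z_\beta,\qquad|\hat p-p_{\hat\imath}|\le\varepsilon p_{\hat\imath}.$$

Appendix B contains the proofs, and most of the work lies in (4). The penalty in Step 1 forces $|S|=O(ndL/R)$. We show that the net in Step 2 has about $(|S|/d)^{d/2}$ points, up to a factor $(CL)^{O(d)}$, which gives the leading term. The decoder's frames in Step 3 are only approximately optimal, and Step 4 repairs them. By the optimality of $S$, the repairs take $O(nd/L)$ exchanges in total, so recording them is cheap.

### 4.1 Interpreting Theoretical Results

Solving (4) for $R$ shows that a summary with $b$ bits per entry supports a shortlist of length

$$R=O\big(n\,4^{-b}L^9+dL^2\big).$$

One summary serves every $\varepsilon$ and every $\beta\le1/\tau$. For integer data, $\tau$ can be made smaller than every nonzero gap, and the search becomes exact.

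**Corollary 1.** *Let $A$ and $x$ have signed $w$-bit integer entries, where $d$ is even, $w\ge2\log n+2$ and $n\ge dw^3$. There is a shortlist scheme that finds an exact maximizer of $Ax$ with probability at least $2/3$ and reads at most*

$$nd\,(5\log w+C)$$

*bits, counting both the summary and the fetched rows. Every shortlist scheme with this guarantee reads at least $nd\,(\frac13\log w-\frac54)$ bits in the worst case.*

A full scan reads $ndw$ bits. When $w=\Theta(\log n)$ and $d=n^{\Omega(1)}$, the quantization and container bounds of Section 2 are also of order $ndw$.

### 4.2 Implementation details and extensions

**A polynomial-time variant:** Algorithm 1 is not efficient. Given training queries, as in the experiments of [1], we can omit the net and pay a larger constant. Appendix C proves the following.

**Proposition 2.** *Suppose that $\lceil2ndL/(R\delta)\rceil$ independent queries from an arbitrary distribution $\mathcal D$ are given. A summary with*

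$$b\le2\log(n/R)+C\log L+CdL^2/R$$

*can be built and decoded with polynomially many real arithmetic operations. Part 1 of Proposition 1 holds for every $x$. Part 2 holds with probability at least $1-\delta$ over the construction and a fresh $x\sim\mathcal D$.*

Thus distribution shift can widen the intervals of this variant, but it cannot invalidate them.

**All likely outputs:** On the event in part 1 of Proposition 1, the proof of Theorem 1 gives $W\le3Z_\beta$. Any $i\notin\Lambda$ with $p_i\ge\theta$ then has $e^{\beta u_i}\ge\theta W/3$. At most $3/\theta$ further fetches therefore find every output of probability at least $\theta$.

**All queries at once:** With $\kappa=1/(48L\sqrt d)$, the Cauchy–Schwarz inequality makes part 1 hold with certainty. This costs at most $\frac12\log d$ more bits per entry. It covers queries that depend on earlier answers.

## 5 Optimality

**Theorem 2.** *Let $d$ be even, $\tau\le1/(n^2\sqrt d)$ and $dL^2\le R<n$. Then*

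$$\frac{1-\delta}2\log\frac nR-\frac54\ \le\ b^*\ \le\ \frac{1-\delta}2\log\frac nR+\frac92\log L+C .$$

*The lower bound holds for every $R$, even with free shared randomness.*

For $\delta\le1/\log n$, the lower bound gives $R\ge n4^{-b}/12$. When $1/\tau$ and $1/\delta$ are also polynomial in $nd$, the optimal shortlist therefore has length $n4^{-b}$ up to polylogarithmic factors, as long as $n4^{-b}\ge d$.

## 6 Discussion, Limitations, and Future Work

With preprocessing, the top of a softmax can be evaluated without a variance assumption and without sequential access to $A$. The temperature and the gap enter the number of bits per entry only through a double logarithm, provided $R\ge dL^2$.

**Limitations:** The savings are in bits read. Even the efficient decoder does more arithmetic than computing $Ax$ directly. The results are asymptotic and are useful only when $n\gg dL^2$, which is closer to large retrieval indexes than to current language-model output layers. We report no experiments.

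The lower bound applies to shortlist schemes. A decoder that chooses later fetches after seeing earlier rows can defeat our hard instance by following permutation cycles, as in Hellman's tradeoff [22]. We do not know the optimal tradeoff for such decoders. We also leave open the range $R<dL^2$, the necessity of the $\log L$ term, and whether the constant $\frac12$ can be attained in polynomial time.

## A Preliminaries

**Hoeffding's inequality.** If independent centered variables lie in intervals of lengths $l_k$, then their sum exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum_kl_k^2)$.

**Upper Bound Theorem** [23]. We use the following consequence. A $d$-dimensional polytope with at most $M$ facets has at most $2\binom M{\lfloor d/2\rfloor}\le2(2eM/d)^{d/2}$ vertices.

We include a proof of the standard exchange lemma in the form we need.

**Lemma 1** (Exchange). *Let $G_0\succeq0$, and let $\{v_j\}$ be a finite family in $\mathbb R^d$. For a multiset $T$ of at most $2d$ indices, put $G_T=G_0+\sum_{j\in T}v_jv_j^\top$. Suppose that $G_T$ is invertible, and let $q=\|v_j\|^2_{G_T^{-1}}$. Adding $j$ to $T$ and deleting at most one element gives a multiset $T'$ with $|T'|\le2d$ and*

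$$\det G_{T'}\ge\tfrac{1+q}2\det G_T .$$

*In particular, if $T$ maximizes the determinant, then $q\le1$ for every $j$.*

*Proof.* The matrix $G^+=G_T+v_jv_j^\top$ has determinant $(1+q)\det G_T$. If $|T|<2d$, nothing needs to be deleted. Otherwise, the $2d+1$ numbers $\|v_k\|^2_{(G^+)^{-1}}$, with $k$ in the enlarged multiset, sum to at most $d$. One of them is at most $\frac12$. Deleting that element multiplies the determinant by at least $\frac12$. ∎

## B Proofs

### B.1 Covering a polytope by relative slack

**Lemma 2.** *Let $z_j(a)=t_j-\langle x_j,a\rangle$ for $j\in[M]$, where the $x_j$ include $\pm e_1,\dots,\pm e_d$. Let $K$ be a nonempty set on which $\tau\le z_j\le3$ for all $j$, and let $\gamma\in(0,1]$. There is a set $\mathcal N\subseteq K$ with*

$$|\mathcal N|\le4\left(\frac{14}\gamma\sqrt{\frac Md\ln(4M)}\;\ln\frac{12}\tau\right)^d \tag{5}$$

*such that every $a\in K$ has some $\tilde a\in\mathcal N$ with $|\ln z_j(a)-\ln z_j(\tilde a)|\le\gamma$ for all $j$.*

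*Proof.* Call two points *separated* if they violate this last condition. It suffices to show that every nonempty, finite, pairwise separated set $F\subseteq K$ obeys (5). A largest such set is then a net.

Increase the $t_j$ by small generic amounts. The set $F$ remains separated, and its slacks lie in $[\tau,4]$. No $d+1$ of the hyperplanes $z_j=0$ now share a point. The polytope $P=\{a:z_j(a)\ge0\text{ for all }j\}$ is bounded and full-dimensional, and each vertex has exactly $d$ tight constraints. Let $\mathcal B$ be the family of these tight sets.

For $a$ with positive slacks, define

$$Q(a)=\operatorname{conv}\{x_j/z_j(a):j\in[M]\},\qquad\Omega(a)=d!\operatorname{vol}Q(a).$$

Note that $0\in Q(a)$. We bound the total mass of $\Omega$ from above, and its mass near each point of $F$ from below.

*Total mass.* Take $y\in Q(a)$. Let $p$ be a vertex of $P$ that maximizes $\langle y,\cdot\rangle$, and let $B$ be its tight set. By linear programming duality, $y=\sum_{j\in B}\lambda_jx_j/z_j(a)$ with $\lambda_j\ge0$. We have $\langle x_j,p-a\rangle\le z_j(a)$ for all $j$, with equality on $B$. Hence

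$$\sum_{j\in B}\lambda_j=\langle y,p-a\rangle\le1.$$

So $Q(a)$ is covered by the simplices with vertices $0$ and $x_j/z_j(a)$, $j\in B$, as $B$ ranges over $\mathcal B$. Writing $X_B$ for the matrix with columns $x_j$, $j\in B$, we obtain

$$\Omega(a)\le\sum_{B\in\mathcal B}\frac{|\det X_B|}{\prod_{j\in B}z_j(a)} .$$

Let $U=\{a:\tau/2\le z_j(a)\le6\text{ for all }j\}$. Integrate the term for $B$ in the coordinates $(z_j)_{j\in B}$, whose Jacobian is $|\det X_B|$. The Upper Bound Theorem then gives

$$\int_U\Omega\le|\mathcal B|\ln^d(12/\tau)\le2(2eM/d)^{d/2}\ln^d(12/\tau). \tag{6}$$

*Local mass.* For $a\in F$, let

$$D(a)=\{a':|z_j(a')-z_j(a)|\le\tfrac\gamma3z_j(a)\text{ for all }j\}\subseteq U .$$

These regions are pairwise disjoint, because $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma\le e^\gamma$.

Fix $a\in F$ and put $v_j=x_j/z_j(a)$. These vectors span $\mathbb R^d$. Lemma 1 with $G_0=0$ gives an invertible matrix $G=\sum_{j\in T}v_jv_j^\top$ with $|T|\le2d$ and $\|v_j\|_{G^{-1}}\le1$ for all $j$.

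By the Cauchy–Binet formula and $\binom{2d}{d}\le4^d$, some $d$ of the vectors in $T$ have determinant at least $2^{-d}\sqrt{\det G}$ in absolute value. For $a'\in D(a)$, the body $Q(a')$ contains the simplex spanned by $0$ and $\frac34$ times these vectors. Therefore

$$\Omega(a')\ge(3/8)^d\sqrt{\det G}\qquad\text{for all }a'\in D(a).$$

Let $\alpha=\gamma/\sqrt{18\ln(4M)}$, and let $\xi$ be uniform on $[-1,1]^d$. For each $j$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle v_j,\alpha G^{-1/2}\xi\rangle|>\gamma/3\big)\le2e^{-\gamma^2/(18\alpha^2)}=\frac1{2M}.$$

Thus $a+\alpha G^{-1/2}\xi\in D(a)$ with probability at least $\frac12$, and so $\operatorname{vol}D(a)\ge\frac12(2\alpha)^d/\sqrt{\det G}$. It follows that

$$\int_{D(a)}\Omega\ge\tfrac12(3\alpha/4)^d. \tag{7}$$

Dividing (6) by (7) bounds $|F|$. Since $\frac43\sqrt{36e}<14$, this proves (5). ∎

### B.2 The cost of the frames

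**Lemma 3.** *Step 4 of Algorithm 1 terminates. Steps 1–4 record at most*

$$\tfrac12\log(n/R)+3\log L+C(1+dL^2/R)$$

*bits per entry. Each weight in a final frame is within a factor of 2 of the corresponding slack $z_x(a_i)$.*

*Proof.* The claim about weights follows directly from Steps 2–4. We count the bits step by step.

*Step 1.* By (2), $\operatorname{tr}G_i(T)\le d(1+2/\tau^2)$. Hence $0\le\log\det G_i(T)\le d\log(1+2/\tau^2)\le2dL$. Comparing $S$ with the empty set gives $\frac R2|S|\le\Phi(S)\le2ndL$, so

$$|S|\le4ndL/R .$$

These anchors cost $O(dL^2/R)$ bits per entry.

*Step 2.* Apply Lemma 2 with $\gamma=1/L$ to the slacks $z_x$, $x\in S$, and the $2d$ functions $2\pm\langle e_k,a\rangle$. Take

$$K=\{a:\|a\|\le1,\ z_x(a)\ge\tau\text{ for all }x\in S\}.$$

All these functions lie in $[\tau,3]$ on $K$. The set $K$ contains every row and depends only on the recorded anchors. Here $M\le6ndL/R$, and both $\ln(4M)$ and $\ln(12/\tau)$ are $O(L)$. By (5), the indices cost $\frac12\log(n/R)+3\log L+C$ bits per entry.

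*Step 3.* Nothing is recorded. For any frame drawn from $S$, replacing the true slacks by the weights changes its matrix by a factor of at most $e^{\pm2/L}$ in the semidefinite order. This changes $\log\det$ by at most $3d/L$. Applying this to the chosen frame and to a truly optimal one gives

$$\sum_i\log\det G_i(T_i)\ge\Phi(S)-6nd/L .$$

*Step 4.* Suppose that $h$ iterations have taken place, and let $S'$ be the set of anchors they used. By Lemma 1, each iteration raises $\sum_i\log\det G_i(T_i)$ by at least $R$. Every current frame is drawn from $S\cup S'$. Therefore

$$\Phi(S)-\frac{6nd}L+Rh\ \le\ \Phi(S\cup S')\ \le\ \Phi(S)+\frac{Rh}2,$$

where the second inequality follows from the choice of $S$. Hence $Rh\le12nd/L$, and the loop terminates.

Each iteration records one anchor. For each of $R$ rows, it also records a row index, a deleted position and an exponent, which together take $O(L)$ bits. The total is $O(hdL+hRL)=O(nd(1+d/R))$ bits. The headers giving $|S|$ and $h$ fit within the stated bound. ∎

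### B.3 Proof of Proposition 1

*Size.* Let $f_i$ be the quadratic minimized in Step 5. Then $f_i(c)=f_i(c_i)+\|c-c_i\|_{H_i}^2$. By Lemma 3,

$$\|a_i-c_i\|_{H_i}^2\le f_i(a_i)\le1+8d\le9d .$$

So $\tilde y_i$ is a point of $\kappa\mathbb Z^d$ of norm at most $4\sqrt d$. The cubes of side $\kappa$ centered at such points have disjoint interiors. They lie in the ball of radius $5\sqrt d$, whose volume is at most $(5\sqrt{2\pi e})^d\le21^d$. There are thus at most $(21/\kappa)^d$ possible values of $\tilde y_i$. Step 6 costs $\frac32\log L+C$ bits per entry, and adding Lemma 3 gives (4).

*Part 1.* Let $\xi_i$ be the rounding error in Step 6, and put $s_i=\|\bar x\|_{H_i^{-1}}$. Then

$$\hat\mu_i-\langle a_i,\bar x\rangle=\langle\xi_i,H_i^{-1/2}\bar x\rangle .$$

The matrix $H_i$ does not depend on the rounding. The coordinates of $\xi_i$ are independent and centered, and each lies in an interval of length $\kappa$. The displayed error therefore exceeds $\kappa\sqrt L\,s_i=s_i/(48L)$ in absolute value with probability at most $2e^{-2L}\le\delta/n$. Take a union bound over the rows, and use $|\langle a_i,x-\bar x\rangle|\le\eta$.

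*Part 2.* When Step 4 ends, $\bar x$ is uncovered for fewer than $R$ rows. Let $i$ be any other row. Since $H_i\succeq G_i(T_i)/4$, inequality (3) gives $s_i\le4z_{\bar x}(a_i)$. By (2),

$$z_{\bar x}(a_i)\le\Delta_i(x)+2\eta+2\tau\le3(\Delta_i(x)+\tau).$$

Hence

$$2r_i\le\frac{\Delta_i+\tau}{2L}+\frac\tau{2L}\le\frac{\Delta_i+\tau}L .$$

This proves the proposition. ∎

### B.4 Proof of Theorem 1

Condition on the event in part 1 of Proposition 1, so that $\mu_i\le u_i\le\mu_i+2r_i$ for all $i$. Call a row *narrow* if it satisfies the inequality in part 2.

*Identification.* If $\Lambda$ contains a maximizer, then $\Delta_{\hat\imath}=0$. Otherwise every $i\in\Lambda$ has $u_i\ge\mu^*$. At least one of these $R$ rows is narrow, and for that row

$$\Delta_i\le u_i-\mu_i\le(\Delta_i+\tau)/L .$$

Thus $\Delta_{\hat\imath}\le\Delta_i\le\tau/3$. This also proves (1).

*Normalization.* The sum $W$ contains the $n-R$ smallest values of $e^{\beta u_i}$, and more than $n-R$ rows are narrow. Put $g_i=e^{-\beta\Delta_i}$. Since $\beta\tau/L\le\frac14$,

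$$W\le\sum_{i\text{ narrow}}e^{\beta u_i}\le e^{1/4}e^{\beta\mu^*}\sum_ig_i^{1-1/L}.$$

By Hölder's inequality, the last sum is at most $n^{1/L}(\sum_ig_i)^{1-1/L}$. We have $n^{1/L}\le2$ and $\sum_ig_i\ge1$. Therefore $W\le2e^{1/4}Z_\beta\le3Z_\beta$.

Given the summary, the variables $We^{\beta(\mu_{I_k}-u_{I_k})}$ are independent and lie in $[0,3Z_\beta]$. Their mean is $\sum_{i\notin\Lambda}e^{\beta\mu_i}$. Hoeffding's inequality gives

$$\mathbb P\big(|\hat Z-Z_\beta|>\varepsilon Z_\beta/2\big)\le2e^{-N\varepsilon^2/18}\le\delta .$$

Outside this event, $\hat p/p_{\hat\imath}=Z_\beta/\hat Z\in[1-\varepsilon,1+\varepsilon]$. ∎

### B.5 Proof of Theorem 2

*Upper bound.* Keep a uniformly random set of $n'=\lceil(1-\delta+\delta/L)n\rceil$ rows, and record this set with $n$ bits. A fixed maximizer is discarded with probability at most $\delta-\delta/L$. If $n'\le R$, list all the kept rows.

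Otherwise, apply Proposition 1 and Theorem 1 to the kept rows, with failure probability $\delta/L$. The resulting shortlist satisfies (1). The new value of the logarithmic parameter is at most $2L$, so the last term of (4) is bounded by a constant. Finally, $n'/n\le1-\delta+1/L+1/n$ and $(1/L+1/n)\log n\le2$. Multiplying the rate (4) by $n'/n$ gives the claim.

*Lower bound.* Let $\phi_k=(\cos\frac{2\pi k}n,\sin\frac{2\pi k}n)$ and $m=d/2$. Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $[n]$, and set

$$a_i=m^{-1/2}\big(\phi_{\pi_1(i)},\dots,\phi_{\pi_m(i)}\big).$$

Let the query $x_{jk}$ equal $\phi_k$ in the $j$th pair of coordinates and zero elsewhere. Its maximizer is $Y_{jk}=\pi_j^{-1}(k)$. Every other row has gap at least

$$m^{-1/2}\big(1-\cos\tfrac{2\pi}n\big)\ge\frac8{n^2\sqrt m}>\tau .$$

So the shortlist for $x_{jk}$ contains $Y_{jk}$ with probability at least $1-\delta$.

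Let $V$ consist of the summary and all the decoder's random bits, shared or private. Given $V$, describe $Y_{jk}$ by first saying whether it is in the shortlist. Its conditional entropy then satisfies

$$\mathsf H(Y_{jk}\mid V)\le1+(1-\delta)\log R+\delta\log n .$$

The array $Y=(Y_{jk})$ has entropy $m\log n!\ge mn\log(n/e)$. It is independent of the random bits, so

$$ndb\ \ge\ \mathsf H(Y)-\sum_{j,k}\mathsf H(Y_{jk}\mid V)\ \ge\ mn\Big((1-\delta)\log\frac nR-1-\log e\Big).$$

Divide by $nd=2mn$, and use $(1+\log e)/2<\frac54$. ∎

### B.6 Proof of Corollary 1

Divide $A$ and $x$ by $2^w\sqrt d$. Distinct logits then differ by at least $4^{-w}/d$. Take $\tau=4^{-w}/(2d)$, $\delta=\frac13$ and $R=\lceil n/w\rceil$. The hypotheses give $L=O(w)$ and $dL^2/R=O(1)$. By (4), the summary has at most $5\log w+C$ bits per entry. The fetched rows add $Rdw\le2nd$ bits.

For the lower bound, use the instance of Appendix B.5 without the factor $m^{-1/2}$. In both the rows and the queries, replace $\phi_k$ by a nearest integer vector to $n^2\phi_k$. The entries fit in $w$ bits. Rounding changes each logit by at most $2n^2+1$, while the gap before rounding is at least $8n^2$. The maximizers are therefore unchanged, and the entropy bound applies. With $y=Rw/n$, the number of bits read per entry is at least

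$$\tfrac13\log(w/y)-\tfrac54+y\ \ge\ \tfrac13\log w-\tfrac54 .$$

This proves the corollary. ∎

## C Implementation Details

*Proof of Proposition 2.* Start with empty frames, and process the training queries in order. For each rounded query $\bar x$, compute $t(\bar x)$ from $A$. If $\bar x$ is uncovered for at least $R$ rows, exchange it into $R$ of their frames, with weights as in Step 4 of Algorithm 1. Call this an *update*.

Each update raises $\sum_i\log\det G_i(T_i)$ by at least $R$, and this sum stays in $[0,2ndL]$. Hence any sequence of queries causes at most $h_0=2ndL/R$ updates.

Let $q=\lceil h_0/\delta\rceil$, and stop after $J$ training queries, where $J$ is uniform on $\{0,\dots,q-1\}$. Given the frames, a fresh query has the same law as training query $J+1$. The probability that it would cause an update is therefore at most $h_0/q\le\delta$. If it would not, it is uncovered for fewer than $R$ rows.

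Store the $h\le h_0$ anchors used in updates, at a cost of $O(dL^2/R)$ bits per entry. Store each final frame explicitly. The number of possible frames is

$$\binom{h+2d}{2d}\le\Big(\frac{2enL}R\Big)^{2d},$$

and each of the at most $2d$ weights takes one of $O(L)$ values. The frames thus cost $2\log(n/R)+C\log L$ bits per entry.

Finish with Steps 5 and 6 of Algorithm 1. The arguments of Appendix B.3 give the remaining size bound and both guarantees. They apply equally if a Cholesky factor $F_i$, with $F_i^\top F_i=H_i$, replaces $H_i^{1/2}$. Encoding and decoding then use only $d\times d$ linear algebra, scalar rounding and the standard ranking of multisets, all of which take polynomially many operations. ∎
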